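# How Long Does It Take to Learn the Smallest Opponent?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent in a repeated game can steer its opponent towards a chosen payoff vector by committing to a finite automaton. The opponent must then discover her best response by playing. This may take exponential time if the automaton has spare states in which to hide a password.

We ask what happens when the automaton has the fewest states that support the payoff vector to a given precision. We consider any finite two-player game with rational payoffs, and any feasible vector that gives the learner an irrational payoff above her minmax level. As the precision increases, the worst-case learning time is $2^{(E+o(1))n}$. Here $n$ is the minimal number of states, and $E$ is the largest conditional entropy of the learner's action given the automaton's action, over all distributions with the chosen payoff. When $E=0$ the time is polynomial. The upper bound is attained by an explicit algorithm.

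**Keywords:** learning, repeated games, automata, state complexity, entropy

## 1 Introduction

The usual measure of the complexity of a strategy is the number of states needed to carry it out. One might hope that a player who economizes on states is also easy to understand, since he has no memory left for concealment.

We examine this hope in the setting of [Mor *et al.*, 1996]. Player A picks a target payoff vector $x=\langle\alpha,\beta\rangle$ and commits to an automaton that *$\epsilon$-supports* it: B's best response yields a payoff vector within $\epsilon$ of $x$. Player B sees only A's moves. Mor *et al.* give a supporting automaton that takes exponential time to learn, but half of its states form a punishment chain with a password. For their positive result they minimize first the number of states, and then the number of "chunks" of states of equal type. This leaves a question: **what does minimizing the number of states achieve by itself?**

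The answer is determined by
$$E(x)=\max\{H_\mu(b\mid a):\ \mu \text{ is a distribution on action pairs } (a,b) \text{ with expected payoff } x\}.$$
Suppose that $\beta$ is irrational and exceeds B's pure minmax payoff. Let $n=n(\epsilon)$ be the least number of states needed to $\epsilon$-support $x$. We prove that, as $\epsilon\to0$, learning these minimal automata takes
$$2^{(E(x)+o(1))\,n}$$
rounds. Thus A's own moves, which B observes, cost her only a polynomial factor. Every bit of her best response that his moves leave undetermined can be made to double her learning time.

For example, take a Prisoner's Dilemma with $T+S=R+P$. There $E(x)$ is the binary entropy of B's rate of cooperation. If that rate is one half, minimal automata have the same learning exponent as arbitrary ones.

### 1.1 Related Work

Fortnow and Whang [1994] showed that an unknown automaton can be beaten at matching pennies in polynomially many rounds, whereas the Prisoner's Dilemma may require exponentially many. Freund *et al.* [1995] gave efficient learners for further games and classes of opponents. Neyman and Spencer [2010] and Makarov [2020] studied the exponential amount of *memory* needed to exploit an automaton in a zero-sum game. Like Makarov, we guess only the best-response path and not the whole automaton. Guessing that path blindly costs $|\mathcal B|^n\mathrm{poly}(n)$ attempts, where $\mathcal B$ is B's action set. We replace $\log|\mathcal B|$ by a conditional entropy and show that no further improvement of the exponent is possible.

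Abreu and Rubinstein [1988] let *both* players minimize states. This forces a one-to-one correspondence between their actions in equilibrium, so the conditional entropy vanishes. Hernández and Solan [2016] used mixtures of smallest automata to conceal which states are reused from an opponent who pays for memory. Our learner has unlimited memory and pays only in time.

Combination locks go back to [Moore, 1956]. Hiding one behind a machine that otherwise behaves as expected is the idea of Vasilevskii's [1973] lower bound for testing automata, and we borrow it. That construction uses extra states. Ours may use none, and must preserve B's incentive to follow the intended play. Keeping many separate prediction trees, as our learner does, is in the spirit of [Rivest and Schapire, 1993]. To our knowledge, the learning time of state-minimal supporting automata has not been determined before.

### 1.2 Outline of this paper

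Section 2 gives the definitions. Section 3 shows that a minimal automaton has only a bounded number of states outside the cycle that B is meant to follow. Section 4 proves the lower bound, gives the matching algorithm, and applies both to the Prisoner's Dilemma.

## 2 Preliminaries

Fix a game with finite action sets $\mathcal A,\mathcal B$, where $|\mathcal B|\ge2$, and rational payoffs $\pi=(\pi_A,\pi_B)$, scaled to lie in $[0,1]$. A *type* is a pair $(a,b)\in\mathcal A\times\mathcal B$. There are $d=|\mathcal A||\mathcal B|$ types. The *feasible polygon* is the convex hull of their payoffs, and $v=\min_a\max_b\pi_B(a,b)$. A word of types *implements* its average payoff vector. Logarithms are to base 2.

**Def. 1 [Automata]** *An automaton $M$ has finitely many states, one of them initial. In state $s$ it plays $o(s)\in\mathcal A$, and when B plays $b$ it moves to $\tau(s,b)$. This edge has type $(o(s),b)$. Every state must be reachable from every other. A cycle is a closed walk without repeated states, and $\mathrm{val}(M)$ is the largest average of $\pi_B$ over a cycle.*

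Every walk splits into cycles and a simple path. Hence B earns at most $t\cdot\mathrm{val}(M)+n$ in $t$ rounds against an automaton with $n$ states.

**Def. 2 [Support]** *$M$ supports $x'=\langle\alpha',\beta'\rangle$ if some cycle, called a consensus cycle, implements $x'$, and the average $\langle\alpha'',\beta''\rangle$ of every cycle satisfies*
$$\beta''<\beta',\qquad\text{or}\qquad \beta''=\beta'\ \text{ and }\ \alpha''\ge\alpha'. \tag{1}$$
*It $\epsilon$-supports $x$ if it supports a vector within Euclidean distance $\epsilon$ of $x$. The least size of such an automaton is $n(\epsilon)$, and $C_{\min}(\epsilon)$ is the class of those having this size.*

This is the notion of [Mor *et al.*, 1996], with the requirement that the consensus cycle be a best response made explicit.

**Def. 3 [Learning time]** *For a class $\mathcal C$ of automata, $TL(\mathcal C,\eta)$ is the least $t_0\ge1$ for which B has a randomized strategy with the following property. For every $M\in\mathcal C$ and every $t\ge t_0$, her expected average payoff over the first $t$ rounds is at least $\mathrm{val}(M)-\eta$.*

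The strategy may depend on $\mathcal C$ and $\eta$. It observes actions but not states.

**Def. 4 [Entropy]** *For a distribution $\mu$ on types, with marginal $\mu(a)$, put*
$$H(\mu)=\sum_{a,b}\mu(a,b)\log\frac{\mu(a)}{\mu(a,b)}.$$
*Let $\mathcal P$ be the set of distributions with expected payoff $x$, let $F$ be the union of their supports, and let $E=E(x)=\max_{\mathcal P}H$.*

A *count vector* $K$ assigns a nonnegative integer to each type. Its size is the sum of these integers. Put
$$N(K)=\prod_a\frac{(\sum_bK_{ab})!}{\prod_bK_{ab}!}.$$
This is the number of ways to pair a fixed word of A's actions, having the right counts, with B's actions so that the types have counts $K$. It is nondecreasing in each coordinate. For $K$ of size $q$, the standard multinomial estimates [Csiszár and Körner, 2011] give
$$(q+1)^{-d}\,2^{qH(K/q)}\le N(K)\le2^{qH(K/q)}. \tag{2}$$

**Standing assumption.** The target $x=\langle\alpha,\beta\rangle$ is feasible, $\beta>v$, and $\beta$ is irrational. Constants may depend on the game and on $x$.

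Words of bounded length have only finitely many averages, all rational. Therefore $n(\epsilon)\to\infty$ as $\epsilon\to0$.

## 3 Design of a Minimal Automaton Strategy

We use the following bookkeeping device. Given a feasible vector $x'=\langle\alpha',\beta'\rangle$ and a size bound $n$, define the *credit* of a type by
$$c(a,b)=\beta'-\pi_B(a,b)+\xi\,(\pi_A(a,b)-\alpha'),$$
and extend it additively to words and count vectors. For all sufficiently small $\xi\in(0,1)$, a nonempty word of length at most $n$ has nonnegative credit exactly when its average satisfies (1). We always take $\xi$ this small. Each type has $|c|\le2$, and a word implementing $x'$ has credit zero.

**Theorem 1**

*(a) There is a constant $s_0$ such that any word of length $q$ whose average $x'$ has $\beta'\ge(\beta+v)/2$ is the consensus cycle of an automaton with $q+s_0$ states supporting $x'$. Consequently, for small $\epsilon$, every automaton in $C_{\min}(\epsilon)$ has at most $s_0$ states outside its consensus cycle.*

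*(b) If the feasible polygon has nonempty interior, then $n(\epsilon)=\epsilon^{-2/3+o(1)}$ for almost every target with $\beta>v$.*

**Proof.** We start with the usual potential criterion for the absence of negative cycles.

**Lemma 1.1** *Suppose $M$ has at most $n$ states and a cycle implementing $x'$. Then $M$ supports $x'$ if and only if its states can be given heights $h$ with*
$$h(\tau(s,b))\le h(s)+c(o(s),b)\quad\text{for all }s,b. \tag{3}$$
*Equality then holds along the consensus cycle.*

**Proof.** Summing (3) around a cycle shows that its credit is nonnegative, and zero only if all these inequalities are equalities. Conversely, if no cycle has negative credit, let $h(s)$ be the least credit of a walk from the initial state to $s$. $\square$

(a) Let $g=(\beta-v)/4$ and $s_0=\lceil2/g\rceil$, and take $\xi\le g$. If $a_0$ attains the minimum defining $v$, then $c(a_0,b)\ge g$ for every $b$.

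Rotate the given word so that every prefix has nonnegative credit, and make it a cycle. Add a chain of $s_0$ states that play $a_0$ and lead, whatever B does, to the first state of the cycle. Send all other edges of cycle states to the start of the chain.

Give the chain the heights $0,g,\dots,(s_0-1)g$. Give each cycle state the height $s_0g$ plus the credit of the preceding prefix. The cycle heights are at least 2, so (3) holds. Applying this construction to the consensus cycle of a minimal automaton proves the second assertion.

(b) By (a), $n(\epsilon)$ is within a constant of the length of the shortest word whose average is $\epsilon$-close to $x$. Write $\|\cdot\|_{\mathbb Z}$ for sup-distance to the integer lattice. By the Borel–Cantelli lemma, for almost every $x$ and every $\delta>0$,
$$\|qx\|_{\mathbb Z}=\Omega(q^{-1/2-\delta}).$$
The average of a word of length $q$ has a common denominator $O(q)$. Its distance from $x$ is therefore $\Omega(q^{-3/2-\delta})$, which gives the lower bound.

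For every positive integer $X$, Dirichlet's theorem provides $q\le X^2$ with $\|qx\|_{\mathbb Z}\le1/X$. The displayed estimate forces $q=\Omega(X^{2/(1+2\delta)})$. So some point of $q^{-1}\mathbb Z^2$ is within $O(X^{-1-2/(1+2\delta)})$ of $x$. Almost every feasible $x$ is interior to a triangle spanned by three stage payoff vectors. For large $X$ our point lies in that triangle, with barycentric coordinates of common denominator $O(q)$. It is thus implemented by a word of length $O(X^2)$. Let $\delta\to0$. $\square$

For comparison, the construction of [Mor *et al.*, 1996] uses on the order of $1/\epsilon$ states.

## 4 Learnable and Unlearnable Minimal Strategies

### 4.1 Unlearnable Minimal Automata

An ordinary lock restarts after a wrong move. If A's actions vary along the lock, restarts are visible, and B may find the password piece by piece. Yet A's actions must in general vary in order to implement $x$. We therefore use a short stretch of the consensus cycle as a decoy that imitates almost all of the rest.

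**Theorem 2** *For every $\delta>0$ there is an $\eta>0$ such that, for all sufficiently small $\epsilon$,*
$$TL(C_{\min}(\epsilon),\eta)\ge2^{(E-\delta)n(\epsilon)}.$$

**Proof.** Assume $E>0$, as otherwise there is nothing to prove. It suffices to obtain the exponent $(1-\delta)(E-2\delta)n-O(1)$ for every small $\delta>0$.

The proof has four stages. We show how to rewrite a minimal automaton, construct the decoy, attach a lock, and bound what B can earn.

*Stage 1: rewriting a minimal automaton.* For each small $\epsilon$ choose $M_0\in C_{\min}(\epsilon)$. It has $n=n(\epsilon)$ states and supports some $x'=\langle\alpha',\beta'\rangle$. Its consensus cycle $\Gamma$ has length $Q\ge n-s_0$ and counts $K^0$.

Take $\xi\le\epsilon$. As $\epsilon\to0$, the credits tend to $c_\infty=\beta-\pi_B$, which never vanishes. Call a type *rising* if $c_\infty>0$ and *falling* otherwise. The set $F$ contains both kinds.

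Put $\rho=\frac12\min|c_\infty|$. For small $\epsilon$, rising types have credit at least $\rho$ and falling types have credit at most $-\rho$. Since $\Gamma$ has credit zero, its numbers of rising and of falling letters both tend to infinity.

Choose heights for $M_0$ by Lemma 1.1, with minimum zero. Take a shortest path from a state of height zero to $\Gamma$, and let $e$ be its endpoint. The states of this path other than $e$ form the *stem*, which may be empty.

Let $k$ be a constant, to be fixed in Stage 2. Read $\Gamma$ starting from $e$. Let $U$ be the subword of its first $k$ rising letters, and $V$ the subword of its last $k$ falling letters.

Suppose $UWV$ is any word of length $Q$ implementing $x'$. Form a new automaton from the stem, with its path edges, followed by a cycle spelling $UWV$ whose first state replaces $e$. We identify each letter with the state at which it is played. The stem keeps its heights, and each cycle state gets height $h(e)$ plus the credit of the preceding prefix. All edges defined so far satisfy (3). We call the other edges *free*.

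The initial state, denoted $z$, is the first state of the stem, or of the cycle if the stem is empty. Its height is zero.

**Lemma 2.1** *All free edges from the stem, from $U$, from $V$, and from states of height at least 2 can be sent to $z$ without violating (3). The first states of $W$ and of $V$ have height at least $k\rho$.*

**Proof.** An edge can be sent to $z$ when $h(s)+c(o(s),b)\ge0$. This holds if $h(s)\ge2$. By (3) it also holds for every edge of $M_0$. So it is enough to check that the states of $U$ and $V$ are at least as high as their originals in $\Gamma$.

For a state of $U$, the preceding prefix has lost only falling letters. For a state of $V$, the height equals $h(e)$ minus the credit of the suffix starting there, and this suffix has lost only rising letters. In neither case does the height drop.

The last assertion follows from $h(e)\ge0$, $c(U)\ge k\rho$ and $c(V)\le-k\rho$. $\square$

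Fix $\mu\in\mathcal P$ with support exactly $F$ and $H(\mu)>E-\delta$. Such a $\mu$ is obtained by mixing a maximizer with a small amount of a member of $\mathcal P$ that has support $F$.

**Lemma 2.2** *For small $\epsilon$ there is a count vector $K=Q\mu+o(Q)$ that has size $Q$, has average exactly $x'$, and agrees with $K^0$ outside $F$.*

**Proof.** By compactness, $K^0/Q$ is within $o(1)$ of some $\mu^0\in\mathcal P$. Consider the space of real vectors supported on $F$ with coordinate sum zero and total payoff $\langle0,0\rangle$. It is defined by rational equations, so each of its points is within a bounded distance of one of its integer points. Choose such an integer point near $Q(\mu-\mu^0)$ and add it to $K^0$. The result is $Q\mu+o(Q)$, hence positive on $F$, and it has the other stated properties. $\square$

*Stage 2: the decoy.* All words and integers chosen in this stage are independent of $\epsilon$.

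Since $E>0$, the set $F$ contains types $(a^*,b_0)$ and $(a^*,b_1)$ with $b_0\ne b_1$. Choose a count vector $\kappa$ supported on $F$, of size $\ell$, such that
$$c_\infty(\kappa)\ge4,\qquad \log N(\kappa)\ge(E-2\delta)(\ell+1),\qquad \kappa+\mathbf 1_{(a^*,b_0)}\le(1+\delta)(\ell+1)\mu. \tag{4}$$
To obtain it, move $\mu$ slightly towards a rising type of $F$, multiply by a large $\ell$, and round. The first inequality holds because $c_\infty(\mu)=0$, and the second follows from (2). For small $\epsilon$ we then have
$$c(\kappa)+c(a^*,b_0)\ge1. \tag{5}$$

Fix $u\in\mathcal A^\ell$ whose letter counts are the $\mathcal A$-marginal of $\kappa$. Let $y^1,\dots,y^m\in\mathcal B^\ell$, where $m=N(\kappa)\ge2$, be all the words for which the word of types $(u,y^i)$ has counts $\kappa$.

Take a rising and a falling type of $F$, with limiting credits $p$ and $-p'$. The ratio $p/p'$ is irrational, because $\beta$ is irrational and the stage payoffs are rational. Hence the numbers $ip-jp'$, with integers $i,j\ge0$, are dense in $\mathbb R$. So there is a word $f$ over $F$ with
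$$-1/m<c_\infty(\kappa)+c_\infty(a^*,b_1)+c_\infty(f)<0.$$
Put
$$G_i=(u,y^i)\,(a^*,b_1)\,f,\qquad G=G_1\cdots G_m\,G',$$
where $G'$ consists of $\lceil1/\rho\rceil$ copies of a rising type of $F$. For small $\epsilon$, all the $G_i$ have the same credit $-\sigma$, with $0<\sigma<1/m$. Consequently $c(G)\ge0$.

Now fix $k=\lceil(2|G|+2)/\rho\rceil$. The word $W$ will begin with $G$. By Lemma 2.1 the first state of $G$ has height $h_0\ge2|G|+2$, so all states of $G$ have height at least 2.

For $0\le j\le\ell$, let $[i,j]$ be the state reached after the first $j$ letters of $G_i$. Direct the free edges of $G$ as follows.

- Let $j<\ell$ and $b\ne y^i_{j+1}$. If $y^i_1\cdots y^i_jb$ is a prefix of some $y^{i'}$ with $i'>i$, take the least such $i'$ and send the $b$-edge of $[i,j]$ to $[i',j+1]$.
- Send the $b_0$-edge of $[i,\ell]$ to $[1,0]$.
- Send every other free edge to $z$.

These edges satisfy (3). For the first kind, the right side of (3) exceeds the left by $(i'-i)\sigma$. For the second kind, (5) shows that the right side is at least $h_0-(i-1)\sigma+1\ge h_0$. The third kind is covered by Lemma 2.1.

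Send the free edges of the stem and of $U$ to $z$. The *decoy* $M'$ is the auxiliary automaton consisting of the stem, $U$ and $G$, with the last cycle edge of $G$ redirected to $[1,0]$. Because $c(G)\ge0$, this edge also satisfies (3).

**Lemma 2.3** *If $M'$ is in state $[1,0]$ and B plays $y^ib_0$, for any $i$, then $M'$ plays $ua^*$ and returns to $[1,0]$. Moreover, there is an $\eta>0$ such that $\mathrm{val}(M')\le\beta-4\eta$ for all small $\epsilon$.*

**Proof.** We claim that after $j\le\ell$ moves the state is $[i',j]$, where $i'$ is the least index for which $y^{i'}$ begins with those moves. If the next move agrees with $y^{i'}$, this least index is unchanged and the cycle edge is taken. Otherwise the least index increases, and an edge of the first kind leads to it. This proves the claim by induction. The states $[i',j]$ play $u_{j+1}$ for $j<\ell$ and $a^*$ for $j=\ell$, which gives the first assertion.

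By (3), $\mathrm{val}(M')\le\beta'\le\beta+\epsilon$. The decoy has at most $n'=s_0+k+|G|$ states, a constant. So $\mathrm{val}(M')$ belongs to a finite set of rationals independent of $\epsilon$. Let $4\eta$ be the distance from $\beta$ to this set. For $\epsilon<\eta$ the second assertion follows. $\square$

*Stage 3: the lock.* Let $L=\lfloor(1-\delta)Q/(\ell+1)\rfloor$. For a *secret* $I=(i_1,\dots,i_L)\in\{1,\dots,m\}^L$, put
$$\Lambda_I=(u,y^{i_1})(a^*,b_0)\cdots(u,y^{i_L})(a^*,b_0).$$
Call B's part of this word the *password*. Distinct secrets have distinct passwords.

By (4), the counts of $\Lambda_I$ are at most $(1-\delta^2)Q\mu$. Hence, for small $\epsilon$, the combined counts of $U,G,\Lambda_I,V$ are at most the vector $K$ of Lemma 2.2. On $F$ this holds because $U,G,V$ have bounded length. Outside $F$ only $U$ and $V$ contribute, and they are disjoint subwords of $\Gamma$.

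Let $Z$ list the remaining letters of $K$, rising ones first, and take
$$W=G\,\Lambda_I\,Z.$$
Heights along $Z$ first rise and then fall. They start at or above $h_0$, by (5), and end at the height of the first state of $V$. So they are all at least 2. Send the free edges of $Z$ and $V$ to $z$.

It remains to direct the free edges of the lock states $\lambda_1,\lambda_2,\dots$ of $\Lambda_I$. Feed the password to $M'$ from $[1,0]$, and let $\phi(\lambda_t)$ be the state in which its $t$-th letter is read. By Lemma 2.3, $\lambda_t$ and $\phi(\lambda_t)$ play the same action. Send each free edge of $\lambda_t$ to the target of the corresponding edge of $\phi(\lambda_t)$ in $M'$. This completes an automaton $M_I$.

**Lemma 2.4** *$M_I\in C_{\min}(\epsilon)$ for every secret $I$.*

**Proof.** We have $h(\lambda_1)\ge h_0=h(\phi(\lambda_1))$. Along the lock, each step changes the height by exactly the credit of its letter. Along the corresponding walk in $M'$, the change is at most that credit. By induction $h(\lambda_t)\ge h(\phi(\lambda_t))$, so the free edges of the lock inherit (3) from $M'$. All other edges have already been checked.

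The state $z$ reaches every state, and the cycle has an edge back to $z$. Hence every state reaches every other. By Lemma 1.1, $M_I$ supports $x'$. It has no more states than $M_0$, so it is minimal. $\square$

*Stage 4: what B can earn.* Extend $\phi$ by the identity on the stem, $U$ and $G$. This map preserves actions. It carries every transition of $M_I$ out of its domain's states to the corresponding transition of $M'$, except for the last cycle edge of the lock.

Fix a strategy for B together with her random choices. Her plays against $M_I$ and $M'$ coincide up to and including the first crossing of that last edge. Lock states can be entered only along the cycle. So a crossing within $t$ rounds requires the password to occur consecutively among her first $t$ moves against $M'$. These moves do not depend on $I$, and they contain at most $t$ passwords.

Now choose $I$ uniformly. B's expected average payoff over $t$ rounds is at most
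$$\mathrm{val}(M')+\frac{n'}t+\frac t{m^L}.$$
Take $t=\lfloor\eta m^L\rfloor$. For small $\epsilon$, Lemma 2.3 makes this less than $\beta-2\eta$, whereas $\mathrm{val}(M_I)=\beta'\ge\beta-\eta$. So she loses more than $\eta$ per round against some $M_I$, and $TL(C_{\min}(\epsilon),\eta)>t$. Finally, (4) gives
$$\log t\ge L\log m-O(1)\ge(1-\delta)(E-2\delta)\,n-O(1).\qquad\square$$

### 4.2 A Matching Learning Algorithm

The algorithm applies to all automata, minimal or not.

**Def. 5 [Optimal replies]** *An optimal reply to $M$ is a map $r$ from states to $\mathcal B$ such that every cycle formed by the edges $(s,r(s))$ gives B the average $\mathrm{val}(M)$. Let $K(r)$ count the states by their types $(o(s),r(s))$, and put $N(M)=\min_rN(K(r))$.*

An optimal reply always exists: follow a shortest path to a best cycle and stay on it.

**Theorem 3** *There is a randomized algorithm which, given $n$, $N$ and $0<\eta\le\frac12$, has the following guarantee. Against every $M$ with at most $n$ states and $N(M)\le N$, its expected average payoff over the first $t$ rounds is at least $\mathrm{val}(M)-\eta$ whenever $t\ge\mathrm{poly}(n)\,N/\eta^2$. Its computation per round is polynomial in $n$ and $\log(N/\eta)$.*

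**Proof.** A *script* is a family $w=(w_a)_{a\in\mathcal A}$ of words over $\mathcal B$, of total length $k$ with $1\le k\le n$. It turns a word $u\in\mathcal A^k$ into an answer $w[u]\in\mathcal B^k$. The $j$-th occurrence of $a$ in $u$ is answered by the $j$-th letter of $w_a$, or by a fixed default action if $w_a$ is too short.

The first $i$ letters of $w[u]$ depend only on the first $i$ letters of $u$. So for each state $s$ there is a unique word $u(s,w)\in\mathcal A^k$ that $M$ plays from $s$ when B plays $w[u(s,w)]$.

B will guess a script and *learn* the accompanying actions of A. For each script $w$ she keeps a prefix-closed set $\mathrm{Tree}(w)$ of words over $\mathcal A$, initially containing only the empty word. Only the trees of scripts that have been drawn are stored. Put
$$p=\frac1{n^2(n+1)^dN},\qquad J=(n^2+1)\left\lceil\frac1p\ln\frac{2(n^2+1)}\eta\right\rceil.$$

> **Learn.** List the averages of $\pi_B$ over all count vectors of sizes $1,\dots,n$. For each value $\gamma$ on the list, in decreasing order, run Trial$(\gamma)$ $J$ times. If the list is exhausted, play arbitrarily.
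>
> **Trial$(\gamma)$.**
> 1. Draw a count vector $\kappa$ uniformly among those of sizes $1,\dots,n$, and let $k$ be its size. Draw $w$ uniformly among the $N(\kappa)$ scripts with these counts.
> 2. Draw a uniform leaf of $\mathrm{Tree}(w)$ and pad it to a word $\hat u\in\mathcal A^k$.
> 3. Play $w[\hat u]$ and observe A's actions $u$. Add to $\mathrm{Tree}(w)$ the prefixes of $u$ up to and including its first disagreement with $\hat u$ (all prefixes if there is none).
> 4. Draw $j$ uniformly from $\{1,\dots,k\}$ and repeat positions $j,\dots,k$ of $w[\hat u]$ cyclically. Stop as soon as the total payoff of this trial is below $\gamma t'-n$, where $t'$ is its length so far.

*Figure 1: The learning algorithm*

**Lemma 3.1** *Every tree has at most $n$ leaves.*

**Proof.** Suppose a trial starts in state $s$, and $u$ agrees with $\hat u$ in the first $i<k$ places. Then B's first $i$ moves are the script's answers to A's actual moves. Hence the first $i+1$ letters of $u$ are those of $u(s,w)$. Every word in $\mathrm{Tree}(w)$ is therefore a prefix of one of the at most $n$ words $u(s,w)$. $\square$

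**Lemma 3.2** *With probability at least $1-\eta/2$, no threshold $\gamma<\mathrm{val}(M)$ is ever used.*

**Proof.** Fix an optimal reply $r$ with $N(K(r))\le N$. From a state $s$, follow $r$ until a state repeats. Let $w_s$ be the script of this walk, and $j_s$ the position at which the repeated state first occurred. The counts of $w_s$ are at most $K(r)$.

Call a trial starting in $s$ *lucky* if it draws the script $w_s$, a leaf extending the longest prefix of $u(s,w_s)$ currently in the tree, and the position $j_s$. By Lemma 3.1 and the monotonicity of $N(\cdot)$, every trial is lucky with probability at least $p$, given the past.

If $u(s,w_s)$ is not yet in the tree, a lucky trial lengthens its stored prefix. Over all states, this can happen at most $n^2$ times. If $u(s,w_s)$ is in the tree, a lucky trial follows $r$ throughout. It then earns at least $t'\cdot\mathrm{val}(M)-n$ in its first $t'$ rounds, and never stops when $\gamma=\mathrm{val}(M)$.

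The value $\mathrm{val}(M)$ is on the list. Split its $J$ trials into $n^2+1$ equal groups. The algorithm can pass this threshold only if some group has no lucky trial. By the choice of $J$, this has probability at most $\eta/2$. $\square$

A trial with $\gamma\ge\mathrm{val}(M)$, finished or not, falls short of $\mathrm{val}(M)$ per round by a total of at most $n+1$. There are at most $(n+1)^dJ$ trials. The expected total shortfall after $t$ rounds is therefore at most
$$(n+1)^{d+1}J+\eta t/2.$$
This is at most $\eta t$ once $t\ge2(n+1)^{d+1}J/\eta$. Each trial samples one script and updates one tree of polynomial size, which gives the bound on computation. $\square$

We can now answer the question of the introduction.

**Theorem 4** *Write $n=n(\epsilon)$. As $\epsilon\to0$, uniformly in $0<\eta\le\frac12$,*
$$TL(C_{\min}(\epsilon),\eta)\le2^{(E+o(1))n}/\eta^2.$$
*The exponent is exact:*
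$$TL(C_{\min}(\epsilon),1/n)=2^{(E+o(1))n}.$$
*Moreover, the following are equivalent:*

1. *$C_{\min}(\epsilon)$ is learnable in time polynomial in $n$ and $1/\eta$.*
2. *$E(x)=0$.*
3. *The feasible polygon has nonempty interior, $x$ lies on one of its edges, and the types with payoffs on that edge have pairwise different actions of A.*

**Proof.** Let $M\in C_{\min}(\epsilon)$ have a consensus cycle of length $Q$ with counts $K^0$. Take an optimal reply that follows this cycle. Each of the at most $s_0$ other states multiplies $N(\cdot)$ by at most $n$. By (2),
$$N(M)\le n^{s_0}N(K^0)\le n^{s_0}2^{QH(K^0/Q)}. \tag{6}$$
By compactness and continuity, $H(K^0/Q)\le E+o(1)$, uniformly in $M$. Theorem 3 gives the upper bound. Theorem 2 gives the matching lower bound and the implication $1\Rightarrow2$.

Some member of $\mathcal P$ has support $F$. So $E=0$ exactly when no two types in $F$ share an action of A. Also, $F$ consists of the types whose payoffs lie in the smallest face of the feasible polygon containing $x$. This face is not a vertex, since $\beta$ is irrational. If it is the whole polygon then $E>0$, since $|\mathcal B|\ge2$. This proves $2\Leftrightarrow3$.

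Assume 3. Then $x$ is a mixture of the two endpoints of its edge with an irrational weight $\theta$. For each $\delta>0$, the integers $q$ with $\|q\theta\|_{\mathbb Z}\le\delta$ have bounded gaps. For small $\epsilon$ there is therefore one in $[2\delta/\epsilon,3\delta/\epsilon]$. It yields a word of length $q$ whose average is within $\sqrt2\,\delta/q\le\epsilon$ of $x$. By Theorem 1(a), $n(\epsilon)=o(1/\epsilon)$.

The payoffs of all types outside $F$ lie strictly on one side of the edge. A cycle of length $Q$ containing such a type has its average at distance $\Omega(1/Q)$ from $x$. For small $\epsilon$, the consensus cycles of $C_{\min}(\epsilon)$ thus use only types in $F$. Then $N(K^0)=1$, and statement 1 follows from (6) and Theorem 3. $\square$

### 4.3 An example: the Prisoner's Dilemma

Let $T>R>P>S$ be rational, with $2R>T+S>2P$. We drop the scaling to $[0,1]$, write types with A's action first, and denote binary entropy by $H_2$. For targets satisfying the standing assumption, Theorem 4 gives the following.

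- On the Pareto edge where B always cooperates, minimal automata are learnable in polynomial time.
- On the Pareto edge where A always cooperates, the exponent is $H_2\big(\frac{\beta-R}{T-R}\big)$.
- In the interior the exponent is positive. By Theorem 1(b), learning takes $2^{\epsilon^{-2/3+o(1)}}$ rounds for almost every target.
- If $T+S=R+P$, the payoff vector determines both cooperation rates and nothing else. Independent actions then maximize the conditional entropy, so $E=H_2(p_B)$, where $p_B$ is B's rate.

Finally, consider the second criterion of [Mor *et al.*, 1996], the number of chunks. Their counting argument treats a chunk as a run of consecutive states, while their definition speaks of states connected in the automaton graph. The following example shows that the first reading is necessary. It has a rational target, which is supported exactly.

Take $(T,R,P,S)=(5,3,1,0)$ and $m$ coprime to 6. Build a cycle of $Q=4m+1$ states spelling
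$$(DD)\,(DC)\;w\;(CC)^m\,(CD)^{m+1},$$
where the secret $w$ contains $m-1$ letters $DD$ and $m-1$ letters $DC$. Send the free edges of the $DC$ states to state 2, and all other free edges to the initial state 1. The cycle implements $\langle 9m/Q,(9m+5)/Q\rangle$, so $2<\beta<3$.

Use the prefix sums of $\beta-\pi_B$ as heights. They rise while A plays $D$ and then fall to zero. Free edges from states playing $D$ have positive credit and do not lead higher. A $CC$ state has height above $5-\beta$, and its free edge has credit $\beta-5$. A $CD$ state has height at least $5-\beta$, and its free edge has credit $\beta-3$. So (3) is strict on all free edges, and the consensus cycle is B's unique best cycle.

Since $\beta-\alpha=5/Q$, any word implementing this vector has length divisible by $Q$. Hence the automaton is minimal. Such a word of length $Q$ has counts
$$(K_{DC},K_{CD},K_{CC},K_{DD})=(m+2j,\ m+1+2j,\ m-3j,\ m-j)$$
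for an integer $j$. If these are all nonnegative then they are all positive, as $m$ is coprime to 6. So four chunks are necessary. In our automaton the states of each type induce a weakly connected subgraph, so there are exactly four.

Nevertheless, B sees only $D$ and earns at most 1 per round until she plays her part of $w$. As in Stage 4, she needs $\Omega\big(\binom{2m-2}{m-1}\big)$ rounds to come within $\frac12$ of her best payoff.

## 5 Conclusions and Future Work

For the targets we have considered, minimizing states makes a supporting automaton learnable in polynomial time exactly when the target forces B's action to be a function of A's. Otherwise, asymptotically all the remaining freedom in her actions can be turned into a single password, at no cost in states.

Three questions remain open. First, we used the irrationality of $\beta$ to space the heights in the decoy and to keep its value away from $\beta$. We have not determined the exponent for rational $\beta$, or for games with irrational stage payoffs. Second, the loss $\eta$ in Theorem 2 depends on how closely the exponent approaches $E$, and we do not know the exact exponent for each fixed loss. Third, our hard automata are carefully designed. A uniformly random member of $C_{\min}(\epsilon)$ may be much easier to learn.
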